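# Split Augmented Lagrangian Methods with a Large Fixed Penalty: Nonconvex Problems on Polyhedra and Discrete Obstacle Problems with Control Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study augmented Lagrangian methods with Gauss-Seidel splitting for smooth nonconvex problems in finite dimension, when every block of variables is confined to a polyhedron. The blocks are coupled by linear equations with injective block matrices and by at most one blockwise convex inequality. Under boundedness and qualification conditions, the unmodified iteration with a fixed penalty $c$ and a multiplier step $M/c\le\rho\le c/M$ has square summable optimality residuals. The constant $M$ depends on the data, the starting point and the number of sweeps. For semialgebraic data and the usual augmentation of the inequality, the whole sequence converges. With two bounded blocks, one sweep and no inequality, the classical step $\rho=c$ is also allowed for large $c$. As an application, Bergounioux's Algorithm A2' for the control of obstacle problems converges on each fixed grid in the above parameter range, for any bounded polyhedral control set and all but finitely many values of the relaxation parameter.

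**Key Words:** Optimal control, obstacle problem, augmented Lagrangian, Gauss-Seidel splitting, nonconvex ADMM.

## 1 Introduction

The optimal control of an obstacle problem becomes a program with complementarity constraints when the contact force $\xi$ is taken as an unknown. In Ref.1, Bergounioux relaxed the complementarity between $\xi$ and the state $y$ to $(y,\xi)\le\alpha$. Following Fortin and Glowinski (Ref.2), she minimized an augmented Lagrangian with respect to one unknown at a time, with a fixed penalty $c$ and a multiplier step $\rho$. This gives Algorithms A1, A1' and A2' of that paper. Their convergence was left open. The iteration map of A1 was shown to be locally Lipschitz, and it was suggested that a suitable $c$ makes it a contraction.

In present terminology these are nonconvex alternating direction methods (ADMM) with three blocks. The convergence theory for a fixed penalty (Refs.3-6) needs an unconstrained block with a smooth cost that can absorb the residual of the coupling equation. The multiplier is then a Lipschitz function of the primal variables. If the control is constrained, there is no such block and the multiplier need not be unique.

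The known ways around this difficulty change the algorithm. Zhang and Luo (Refs.7-8), whose work is the closest to ours, treat polyhedral constraints by adding a proximal term centered at a running average of the iterates. Kong and Monteiro (Ref.9) damp the multiplier and let the penalty depend on the required accuracy. Safeguarded methods (Ref.10) may increase the penalty indefinitely. For the unmodified iteration with all blocks constrained, the global convergence results known to us need some form of convexity, as in Hong and Luo (Ref.11).

We show that on polyhedra neither a free block nor a modification is needed, provided the problem satisfies the conditions of Section 2 and $M/c\le\rho\le c/M$. In particular, any given $\rho>0$ works for all large $c$. The proof combines two observations. First, multipliers satisfy a one-sided Lipschitz estimate in the direction of the current residual, even when they are not unique. Second, the residual is the difference between the current multiplier estimate and an average of the earlier ones, so this direction is the only one that matters. Hoffman's bound and exponential averages also appear in Refs.7-8, but here the averaging belongs to the analysis only.

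Section 3 contains the multiplier estimates and Section 4 the convergence theorems. Section 5 returns to the obstacle problem. All results are finite dimensional, and we do not claim that $M$ is independent of the grid.

## 2 Problem Setting

All spaces are Euclidean, with scalar product $(\cdot,\cdot)$ and norm $|\cdot|$. Let $A$ be a square matrix with $(Ay,y)>0$ for $y\ne0$, for instance the five-point Laplacian. The mesh weight in the scalar product is removed by scaling. Let $U_{ad}$ be a nonempty bounded polyhedron and let $\nu,\alpha>0$. The discrete form of the relaxed problem of Ref.1 is

$$
\begin{gathered}
\min\ J(y,v)=\tfrac12|y-z_d|^2+\tfrac\nu2|v|^2,\\
Ay=f+v+\xi,\quad y\ge0,\quad v\in U_{ad},\quad \xi\ge0,\quad (y,\xi)\le\alpha .
\end{gathered}\tag{$\mathcal P_\alpha$}
$$

It is a special case of

$$
\begin{gathered}
\min\ F(x),\qquad x=(x^1,\dots,x^m)\in X=X_1\times\dots\times X_m,\\
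e(x):=Bx-b=\sum_i B_ix^i-b=0,\qquad g(x)\le0,
\end{gathered}\tag{$\mathcal Q$}
$$

where the $X_i$ are nonempty polyhedra and $g$ is scalar. We describe $X$ by finitely many inequalities $(a_l,x)\le\bar a_l$ and call $I(x)$ the set of those active at $x$. The normal cone $N_X(x)$ is generated by the $a_l$, $l\in I(x)$. The optimality system is

$$
-\nabla F(x)-B^Tq-r\nabla g(x)\in N_X(x),\qquad e(x)=0,\qquad g(x)\le0,\qquad r\ge0, \tag{2.1}
$$

$$
r\,g(x)=0. \tag{2.2}
$$

For $(\mathcal P_\alpha)$, (2.1) consists of feasibility and relations (2.11)-(2.13) of Ref.1, and (2.2) is relation (2.14) there.

We set $\Theta(x)=\frac12|e(x)|^2+\frac12g(x)_+^2$ and assume the following.

- $(\mathcal H_1)$ The gradients of $F$ and $g$ are Lipschitz, $g$ is convex in each block separately, and each $B_i$ is injective. The sublevel sets of $\Theta$ in $X$ are bounded.
- $(\mathcal H_2)$ If $x\in X$, $t\ge0$, $-B^Tp-t\nabla g(x)\in N_X(x)$, $(p,e(x))\ge0$ and $t\,g(x)\ge0$, then $p=0$ and $t=0$.
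- $(\mathcal H_3)$ If $\bar x$ is feasible and $g(\bar x)=0$, there is $u$ with $Bu=0$, $(a_l,u)=0$ for $l\in I(\bar x)$, and $(\nabla g(\bar x),u)=1$.

**Remark 2.1** A problem without inequality corresponds to $g\equiv-1$. Then $(\mathcal H_3)$ is void, and $(\mathcal H_2)$ follows from the Slater condition $b\in\operatorname{int}(BX)$. Indeed $t=0$, and $(p,e(x'))\ge(p,e(x))\ge0$ for all $x'\in X$ gives $p=0$.

**Remark 2.2** The active linear constraints may be dependent. Take $(\mathcal P_\alpha)$ with one node, $A=1$, $f=0$, $z_d=-1$ and $U_{ad}=[0,1]$. Then $x=0$ satisfies (2.1) for every $q\in[-1,0]$ and $r\ge0$.

## 3 Multiplier Estimates

We use Hoffman's theorem (Ref.12) in the following form. Given matrices $B$ and $B'$, there is $H$ such that, whenever the system $Bh=\phi$, $B'h\le0$ is solvable, it has a solution with $|h|\le H|\phi|$.

**Lemma 3.1** *There is $H$, depending only on $B$ and the $a_l$, with the following property. Let $\bar x,x,x'\in X$ satisfy $e(\bar x)=0$ and $I(x)\cup I(x')\subset I(\bar x)$. Then, for all $\omega\in N_X(x)$, $\omega'\in N_X(x')$ and all $p,p'$,*

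$$
(p-p',e(x))\le H\,|e(x)|\,\big|(B^Tp+\omega)-(B^Tp'+\omega')\big| . \tag{3.1}
$$

Proof - Consider the system

$$
Bh=e(x),\qquad (a_l,h)\le0\ \text{ for } l\in I(\bar x),\qquad (a_l,h)=0\ \text{ for } l\in I(x).
$$

It is solved by $x-\bar x$. There are finitely many pairs of index sets, so it has a solution with $|h|\le H|e(x)|$ for a uniform $H$. This solution satisfies $(\omega,h)=0$ and $(\omega',h)\le0$. Hence

$$
(p-p',e(x))=(B^T(p-p'),h)\le (B^T(p-p')+\omega-\omega',h),
$$

which gives (3.1). □

**Lemma 3.2** *Assume $(\mathcal H_1)$-$(\mathcal H_3)$. There are $\delta_0\in\,]0,1]$, $C>0$ and finitely many open balls, centered at feasible points, with the following properties.*

*(i) If $U$ is one of the balls and $\bar x$ is its center, then $I(x)\subset I(\bar x)$ on $U\cap X$. Moreover, either (a) $g\le-\delta_0$ on $U$, or (b) $(\nabla g,u)\ge1/2$ on $U$, with $u$ given by $(\mathcal H_3)$ at $\bar x$.*

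*(ii) If $x\in X$ and $\Theta(x)\le\delta_0$, then one of the balls contains all points at distance less than $\delta_0$ from $x$.*

*(iii) If $x\in X$, $\Theta(x)\le\delta_0$, $\omega\in N_X(x)$, $t\ge0$ and $t\,g(x)\ge0$, then for every $p$*

$$
|p|+t\le C\,|B^Tp+t\nabla g(x)+\omega| . \tag{3.2}
$$

Proof - Each feasible point is the center of a ball as in (i), with some negative upper bound for $g$ in case (a). Finitely many of these balls cover the compact feasible set. They also cover the compact set $\{x\in X\mid\Theta(x)\le\delta_0\}$ for small $\delta_0$. A Lebesgue number of this cover gives (ii).

If (iii) failed for all $\delta_0$ and $C$, there would be a sequence with $\Theta(x)\to0$, $|p|+t=1$ and $B^Tp+t\nabla g(x)+\omega\to0$. Since $N_X$ has a closed graph, a cluster point would contradict $(\mathcal H_2)$. □

## 4 Lagrangian Algorithms

### 4.1 The Algorithm and the Main Theorem

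Ref.1 augments the inequality in two ways, which we treat together. For real numbers $g$ and $s$, define

- Version 1: $\ \gamma(g,s)=g_+$ and $\Psi(g,s)=sg+\frac12g_+^2$;
- Version 2: $\ \gamma(g,s)=\max(g,-s)$ and $\Psi(g,s)=\frac12[(s+g)_+^2-s^2]$.

Version 2 is the usual augmentation. In both cases we set

$$
L_c(x,q,r)=F(x)+(q,e(x))+\tfrac c2|e(x)|^2+c\,\Psi(g(x),r/c).
$$

A *sweep* minimizes $L_c$ over each $X_i$ in turn, in any order, the other blocks keeping their latest values.

**Algorithm A**

- Step 1. Choose $c,\rho>0$, an integer $\bar k\ge1$, $x_0\in X$, $q_0$ and $r_0\ge0$. Set $n=1$.
- Step 2. Starting from $x_{n-1}$, perform between $1$ and $\bar k$ sweeps on $L_c(\cdot,q_{n-1},r_{n-1})$. Call the result $x_n$.
- Step 3. Set $q_n=q_{n-1}+\rho\,e(x_n)$ and $r_n=r_{n-1}+\rho\,\gamma(g(x_n),r_{n-1}/c)$. Increase $n$ and return to Step 2.

When $g\equiv-1$ we take $r_0=0$. With one sweep, this is then the multi-block ADMM. The optimality residual is

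$$
\operatorname{res}_n=\operatorname{dist}\big(-\nabla F(x_n)-B^Tq_n-r_n\nabla g(x_n),\,N_X(x_n)\big)+|e(x_n)|+|\gamma(g(x_n),r_n/c)| .
$$

**Theorem 4.1** *Assume $(\mathcal H_1)$-$(\mathcal H_3)$ and fix $x_0,q_0,r_0$ and $\bar k$. There is $M>0$ such that the following holds whenever*

$$
M/c\le\rho\le c/M. \tag{4.1}
$$

*(i) Algorithm A is well defined, the sequence $(x_n,q_n,r_n)$ is bounded, and $\sum_n\operatorname{res}_n^2<\infty$. Every cluster point satisfies (2.1), and in Version 2 it also satisfies (2.2).*

*(ii) Let $F$ and $g$ be semialgebraic. In Version 2 the whole sequence $(x_n,q_n,r_n)$ converges. In Version 1 it converges if $r_n$ is eventually constant.*

### 4.2 Preliminary Lemmas

We divide by $c$ and write

$$
\varepsilon=1/c,\qquad \theta=\rho/c,\qquad \Lambda=(\lambda,s)=(q,r)/c,
$$

$$
\mathcal L(x,\Lambda)=L_c/c=\varepsilon F(x)+(\lambda,e(x))+\tfrac12|e(x)|^2+\Psi(g(x),s).
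$$

We introduce the constraint residual and the multiplier estimate

$$
E_n=\big(e(x_n),\gamma(g(x_n),s_{n-1})\big),\qquad \Pi_n=(p_n,t_n)=\Lambda_{n-1}+E_n .
$$

Step 3 becomes

$$
\Lambda_n=\Lambda_{n-1}+\theta E_n=(1-\theta)\Lambda_{n-1}+\theta\,\Pi_n . \tag{4.2}
$$

We always have $\theta\le1$, so $t_n\ge0$ and $s_n\ge0$.

For $s\ge0$, the function $\Psi(\cdot,s)$ is convex and nondecreasing, with derivative $s+\gamma$. By $(\mathcal H_1)$ there is therefore $\sigma>0$ such that, for small $\varepsilon$, $\mathcal L$ is $\sigma$-strongly convex in each block. From now on $\varepsilon\le1$ is this small, so that Step 2 is well defined.

Let $D_n$ be the sum of the lengths of all block moves in iteration $n$, so that $|x_n-x_{n-1}|\le D_n$. Put $K_0=\{x\in X\mid\Theta(x)\le\Theta(x_0)+1\}$. Unless we say otherwise, constants depend only on the problem, on $x_0,q_0,r_0$ and on $\bar k$.

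**Lemma 4.1** *There are a compact convex set $K$, with $K_0\subset K\subset X$, and $\eta,C>0$ such that the following holds if $x_{n-1}\in K_0$ and $|\Lambda_{n-1}|\le1$. All points computed in iteration $n$ lie in $K$, and*

$$
\mathcal L(x_n,\Lambda_{n-1})\le\mathcal L(x_{n-1},\Lambda_{n-1})-\eta D_n^2, \tag{4.3}
$$

$$
\mathcal L(x_n,\Lambda_n)\le\mathcal L(x_n,\Lambda_{n-1})+\theta|E_n|^2, \tag{4.4}
$$

$$
|\varepsilon\nabla F(x_n)+t_n\nabla g(x_n)+B^Tp_n+\omega_n|\le CD_n\quad\text{for some }\omega_n\in N_X(x_n). \tag{4.5}
$$

Proof - By strong convexity, the length of a move is at most $|\nabla_x\mathcal L|/\sigma$, evaluated at its starting point. There are at most $m\bar k$ moves, which gives $K$. A move of length $d$ decreases $\mathcal L$ by at least $\sigma d^2/2$. This gives (4.3) with $\eta=\sigma/(2m\bar k)$.

Relation (4.4) is an equality in Version 1. In Version 2 it holds because $\Psi$ is concave in $s$, with derivative $\gamma$.

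The optimality condition for each block holds at the point where that block was last updated, and this point is within $D_n$ of $x_n$. Since $\nabla_x\mathcal L$ is uniformly Lipschitz on $K$, we obtain (4.5). □

We shall also use that, for $x\in K$, $|\Lambda|\le1$ and $s\ge0$,

$$
|\mathcal L-\Theta|+|\nabla_x\mathcal L-\nabla\Theta|\le C(\varepsilon+|\Lambda|). \tag{4.6}
$$

**Lemma 4.2** *For each $\delta\in\,]0,1]$ there are $\tau\in\,]0,1]$ and an integer $N$ with the following property. If $\varepsilon\le\tau$ and $|\Lambda_j|\le\tau$ for all $j<n$, then $x_j\in K_0$ for $j\le n$, and $\Theta(x_j)\le\delta$ for $N\le j\le n$.*

Proof - Condition $(\mathcal H_2)$ with $(p,t)=(e(x),g(x)_+)$ shows that $\Theta$ vanishes at each of its stationary points in $X$. The function $\operatorname{dist}(-\nabla\Theta(x),N_X(x))$ is lower semicontinuous. It thus has a lower bound $\kappa>0$ on $K\cap\{\Theta\ge\delta\}$.

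Suppose that $x_{j-1}\in K_0$ and $\Theta(x_j)\ge\delta$. By (4.3), (4.5) and (4.6),

$$
\kappa\le C(D_j+\tau),\qquad \Theta(x_j)\le\Theta(x_{j-1})-\eta D_j^2+C\tau .
$$

For small $\tau$ there is therefore $\kappa'>0$ such that $\Theta(x_j)\le\max\{\delta,\Theta(x_{j-1})-\kappa'\}$ whenever $x_{j-1}\in K_0$. The claim follows by induction. □

The last lemma is the finite length argument of Ref.13.

**Lemma 4.3** *Let $W$ be a semialgebraic $C^1$ function and $(w_n)$ a bounded sequence in a polyhedron $Z$. Suppose that, for some $C'$ and some $R_n\ge0$,*

$$
R_n^2\le C'\,[W(w_{n-1})-W(w_n)],\qquad \operatorname{dist}(-\nabla W(w_n),N_Z(w_n))\le C'R_n .
$$

*Then $\sum R_n<\infty$.*

Proof - The values $W(w_n)$ decrease to a limit $W_\infty$. If they reach it, $R_n$ vanishes afterwards. Otherwise, we apply the uniform Kurdyka-Łojasiewicz inequality (Ref.13, Lemma 6) on the set of cluster points. It provides a concave increasing function $\varphi\ge0$ such that, for large $n$,

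$$
\varphi'(W(w_n)-W_\infty)\operatorname{dist}(-\nabla W(w_n),N_Z(w_n))\ge1 .
$$

With $\varphi_n=\varphi(W(w_n)-W_\infty)$, concavity gives $R_{n+1}^2\le C'^2R_n(\varphi_n-\varphi_{n+1})$. Hence $2R_{n+1}\le R_n+C'^2(\varphi_n-\varphi_{n+1})$, and we sum over $n$. □

### 4.3 Proof of Theorem 4.1

We shall choose $\beta\in\,]0,1]$, then $\delta\in\,]0,\delta_0]$, and finally $M$. The constants $C$ below do not depend on these three numbers. Let $\tau$ and $N$ be given by Lemma 4.2, and set

$$
\zeta=\beta\sqrt\theta .
$$

Condition (4.1) reads $M\varepsilon^2\le\theta\le1/M$. It implies

$$
\max(\varepsilon,\theta)\le\frac{\zeta}{\beta\sqrt M},\qquad \zeta\le\frac1{\sqrt M}. \tag{4.7}
$$

We may thus assume $\max(\varepsilon,\theta)\le\zeta\le\min(\tau,\delta_0)$.

We prove by induction that

$$
|\Lambda_n|\le\zeta\quad\text{for all } n. \tag{4.8}
$$

As long as (4.8) holds, the next residual $E_n$ is bounded, by Lemma 4.2. So

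$$
|\Lambda_n|\le C(\varepsilon+N\theta)\quad\text{for } n\le N, \tag{4.9}
$$

and (4.8) holds up to $N$ if $M$ is large. Now let $n^*>N$ and assume (4.8) for $n<n^*$. In Steps 1 to 4, the indices $j$ and $n$ belong to $]N,n^*]$. Thus $\Theta(x_n)\le\delta$, and Lemmas 3.2 and 4.1 apply.

**Step 1. Comparison of two multiplier estimates.** If $g(x_n)>0$, then (3.2) and (4.5) give

$$
|\Pi_n|\le C(\varepsilon+D_n). \tag{4.10}
$$

If $g(x_n)\le0$, then $0\le t_n\le s_{n-1}$, and we bound $p_n$ by (3.2) with $t=0$. In both cases

$$
|\Pi_n|\le C(\varepsilon+s_{n-1}+D_n)\le C(\zeta+D_n). \tag{4.11}
$$

For $j<n$ put $\ell_{jn}=D_{j+1}+\dots+D_n$. We claim that

$$
(E_n,\Pi_n-\Pi_j)\le C\,|E_n|\,(D_j+D_n+\zeta\,\ell_{jn}). \tag{4.12}
$$

If $\ell_{jn}\ge\delta_0$, this follows from (4.11). Otherwise $x_j,\dots,x_n$ all lie in one ball $U$ of Lemma 3.2, and we first compare $t_j$ with $t_n$.

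Suppose that $U$ is of type (a), so that $g\le-\delta_0\le-\zeta$ at these points. In Version 2 this gives $t_j=t_n=0$. In Version 1 it gives $t_j=s_{j-1}=\dots=s_{n-1}=t_n$.

Suppose that $U$ is of type (b). The vector $u$ is orthogonal to $B^Tp_i$ and $\omega_i$ for $i=j,n$. Multiplying (4.5) by $u$ gives $|t_i-\varepsilon\phi(x_i)|\le CD_i$, where $\phi=-(\nabla F,u)/(\nabla g,u)$ is Lipschitz on $U$.

In both cases

$$
|t_n-t_j|\le C(D_j+D_n+\zeta\,\ell_{jn}). \tag{4.13}
$$

By (4.11) and $\ell_{jn}\le1$, we also have $t_n|\nabla g(x_n)-\nabla g(x_j)|\le C(D_n+\zeta\ell_{jn})$. Comparing (4.5) at $j$ and at $n$, we find

$$
|(B^Tp_n+\omega_n)-(B^Tp_j+\omega_j)|\le C(D_j+D_n+\zeta\,\ell_{jn}).
$$

Lemma 3.1, with $\bar x$ the center of $U$, now bounds $(p_n-p_j,e(x_n))$. Together with (4.13) this proves (4.12).

**Step 2. Estimate of the residual.** Define

$$
\mu_N=1,\qquad \mu_n=(1-\theta)\mu_{n-1}+D_n .
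$$

By (4.2), $\Lambda_{n-1}$ is the convex combination

$$
\Lambda_{n-1}=\vartheta_N\Lambda_N+\sum_{N<j<n}\vartheta_j\Pi_j,\qquad \vartheta_N=(1-\theta)^{n-1-N},\qquad \vartheta_j=\theta(1-\theta)^{n-1-j}.
$$

We insert it in the identity $|E_n|^2=(E_n,\Pi_n-\Lambda_{n-1})$. We use (4.12) for the terms with $j>N$, and $|\Pi_n-\Lambda_N|\le C(\zeta+D_n)$ for the remaining one. This gives

$$
|E_n|\le C\Big[D_n+\zeta\vartheta_N+\sum_{N<j<n}\vartheta_j\,(D_j+\zeta\,\ell_{jn})\Big].
$$

Here $\vartheta_N\le\mu_{n-1}$ and $\sum_{N<j<n}\vartheta_jD_j\le\theta\mu_{n-1}$. Exchanging the order of summation,

$$
\sum_{N<j<n}\vartheta_j\ell_{jn}\le\sum_{N<i\le n}(1-\theta)^{n-i}D_i\le D_n+\mu_{n-1}.
$$

Since $\theta\le\zeta\le1$, there is $C_1$ such that

$$
|E_n|^2\le C_1\,(D_n^2+\zeta^2\mu_{n-1}^2). \tag{4.14}
$$

**Step 3. Descent.** We now fix $\beta$ so that $C_1\beta^2\le\eta/4$. The inequality $\theta\le\zeta$ means $\theta\le\beta^2$, so (4.14) gives

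$$
\theta|E_n|^2\le\tfrac\eta4\,(D_n^2+\theta^2\mu_{n-1}^2).
$$

By convexity of the square, $\mu_n^2\le(1-\theta)\mu_{n-1}^2+D_n^2/\theta$. Put

$$
V_n=\mathcal L(x_n,\Lambda_n)+\tfrac\eta2\,\theta\mu_n^2 .
$$

The last two inequalities, with (4.3) and (4.4), yield

$$
V_n\le V_{n-1}-\tfrac\eta4\,(D_n^2+\theta^2\mu_{n-1}^2). \tag{4.15}
$$

For large $M$ we have $|\Lambda_{n^*}|\le\zeta+C\theta\le2\zeta\le1$. Then (4.6) gives $V_N\le\delta+C\zeta$ and $V_{n^*}\ge-C\zeta$. Hence

$$
S:=\sum_{N<n\le n^*}D_n^2\le C(\delta+\zeta). \tag{4.16}
$$

**Step 4. End of the induction.** If $g(x_n)\le0$, then $s_n\le s_{n-1}$. If $g(x_n)>0$, then $s_n\le(1-\theta)s_{n-1}+C\theta(\varepsilon+D_n)$ by (4.10). In both cases, with this same $C$,

$$
(s_n-C\varepsilon)_+^2\le(s_{n-1}-C\varepsilon)_+^2+C^2\theta D_n^2 .
$$

Thus $s_n\le s_N+C\varepsilon+C\sqrt{\theta S}$.

Next, $\lambda_{n^*}$ is a convex combination of $\lambda_N$ and the $p_n$, and each $p_n$ has weight at most $\theta$. We use the first inequality of (4.11), the bound for $s_n$ and the Cauchy-Schwarz inequality, and then (4.9) and (4.16). This gives

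$$
|\Lambda_{n^*}|\le C\big(|\Lambda_N|+\varepsilon+\sqrt{\theta S}\big)\le C_2\big(\varepsilon+N\theta+\sqrt{\theta\zeta}+\sqrt{\theta\delta}\big).
$$

We fix $\delta$ so that $C_2\sqrt\delta\le\beta/2$, which also fixes $N$. The last term then contributes at most $\zeta/2$. By (4.7), the other three contribute at most $\zeta/2$ when $M$ is large. None of these choices depends on $n^*$, so (4.8) is proved.

**Step 5. Conclusion.** The sequence is bounded, and (4.15) holds for all $n>N$. Hence $D_n$ and $\mu_n$ are square summable, and so is $E_n$ by (4.14). Both $|\Lambda_n-\Pi_n|$ and $|\Lambda_n-\Lambda_{n-1}|$ are at most $|E_n|$. So (4.5) gives $\operatorname{res}_n\le Cc\,(D_n+|E_n|)$.

At a cluster point the inclusion in (2.1) holds, $e=0$ and $\gamma(g,s)=0$. In Version 1 the last equation means $g\le0$. In Version 2 it means $g\le0$ and $sg=0$. This proves (i).

For (ii) in Version 2, take

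$$
W(x,\Lambda,\mu)=\mathcal L(x,\Lambda)+\tfrac\eta2\theta\mu^2,\qquad w_n=(x_n,\Lambda_n,\mu_n),\qquad R_n^2=D_n^2+\theta^2\mu_{n-1}^2,
$$

with $x\in X$ as the only constraint. We have $\nabla_\Lambda\mathcal L=(e,\gamma)$. By (4.5), the distance in Lemma 4.3 is therefore at most $C(D_n+|E_n|+\mu_n)$. This is at most $C'R_n$, with $C'$ depending on $\theta$. Lemma 4.3 gives $\sum(D_n+|E_n|)<\infty$, and the sequence converges.

In Version 1 with $s_n$ eventually constant, the same argument applies with $s$ frozen at its final value. □

**Remark 4.1** Both sides of (4.1) correspond to actual instabilities. With three blocks, the step $\rho=c$ can diverge even for $F=0$ (Ref.14). For the lower bound, take two scalar blocks $x,x'\in[-1,1]$, with $F=\frac12(x'^2-x^2)$ and $e=x-x'$. Use one sweep in the order $x,x'$, with $c>1$. As long as the bounds are inactive, each iteration multiplies $q-x'$ by $(1-\rho/c)/(1-c^{-2})$. So all interior minimizers are unstable when $\rho<1/c$.

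### 4.4 Two Blocks and the Step $\rho=c$

Lemma 3.1 also applies to the classical ADMM. We combine it with the monotonicity of the residual known from the convex case (Ref.15). Adding such a residual to the Lagrangian is a device used in Ref.16 for unconstrained variables.

**Theorem 4.2** *Let $m=2$ and $g\equiv-1$. Assume that $X$ is bounded, $b\in\operatorname{int}(BX)$, $B_1$ and $B_2$ are injective and $\nabla F$ is Lipschitz. Fix $x_0$ and $q_0$, and use one sweep in the order $1,2$, with $\rho=c$. For all large $c$, the sequence $(x_n,q_n)$ is bounded and $\sum\operatorname{res}_n^2<\infty$. If $F$ is semialgebraic, the sequence converges to a solution of (2.1) with $r=0$.*

Proof - Here $\theta=1$. Since $X$ is bounded and $\lambda$ enters $\mathcal L$ only through an affine term, (4.3) and (4.5) hold at every iteration. Set

$$
x_n'=(x_n^1,x_{n-1}^2),\quad e_n=e(x_n),\quad e_n'=e(x_n'),\quad d_n^i=B_i(x_n^i-x_{n-1}^i),\quad \bar D_n=D_n+D_{n-1}.
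$$

Then $\lambda_n-\lambda_{n-1}=e_n$ and

$$
e_n'=e_{n-1}+d_n^1=e_n-d_n^2,\qquad \chi_n:=e_n'-e_{n-1}'=d_n^1+d_{n-1}^2 .
$$

For $n\ge2$, the optimality conditions for $x_n^1$ and $x_{n-1}^2$ read

$$
B^T\lambda_{n-1}+\omega_n'=-(B_1^Te_n',\,0)-\varepsilon G_n,\qquad \omega_n'\in N_X(x_n'), \tag{4.17}
$$

where $G_n=(\nabla_1F(x_n'),\nabla_2F(x_{n-1}))$. We have $|G_n|\le C$, and $|G_n-G_{n-1}|\le C\bar D_n$ for $n\ge3$.

(i) *The residual becomes small.* Let $\bar x$ be feasible and put $\pi_n=\lambda_{n-1}+B_1(x_n^1-\bar x^1)$, so that $\pi_n-\pi_{n-1}=e_n'$. Multiplying (4.17) by $x_n'-\bar x$ gives $(\pi_n,e_n')\le C\varepsilon$. Hence

$$
|\pi_n|^2+|e_n'|^2\le|\pi_{n-1}|^2+C\varepsilon .
$$

Summing over $\lceil1/\varepsilon\rceil$ iterations, we find $N\ge3$ with $|e_{N-1}'|^2\le C\varepsilon$.

(ii) *The residual is almost monotone.* For $n\ge3$, (4.17) and the monotonicity of $N_{X_2}$ and $N_{X_1}$ give

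$$
(d_{n-1}^2,e_{n-1})\le C\varepsilon\bar D_n^2,\qquad (d_n^1,e_{n-1}+\chi_n)\le C\varepsilon\bar D_n^2 . \tag{4.18}
$$

The left-hand sides add up to $(\chi_n,e_n')$. Therefore

$$
|e_n'|^2+|\chi_n|^2\le|e_{n-1}'|^2+C\varepsilon\bar D_n^2 . \tag{4.19}
$$

The first inequality of (4.18) also gives $|e_j|^2+|d_j^2|^2\le|e_j'|^2+C\varepsilon$ for $j\ge2$. Using the injectivity of the $B_i$, we obtain

$$
|e_n'|+|e_n|+D_n+|x_n'-x_{n-1}'|\le C\big(|e_{n-1}'|+\sqrt\varepsilon\big). \tag{4.20}
$$

(iii) *Descent.* By (4.20) there is $\delta_1>0$ such that, if $\varepsilon$ is small and $|e_{n-1}'|\le\delta_1$, then $\Theta(x_n')\le\delta_0$ and $|x_n'-x_{n-1}'|<\delta_0$. For such $n$, Lemmas 3.2 and 3.1 applied to (4.17) give

$$
|\lambda_{n-1}|\le C(|e_n'|+\varepsilon),\qquad (e_{n-1},e_n')\le C|e_n'|\,(|\chi_n|+\varepsilon\bar D_n). \tag{4.21}
$$

In the second inequality we substitute $e_n'=e_{n-1}-d_{n-1}^2+\chi_n$ on the left and use $|e_n'|\le|e_{n-1}|+CD_n$ on the right. By (4.18) and Young's inequality,

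$$
2|e_{n-1}|^2\le C_3|\chi_n|^2+\big(\tfrac\eta{16}+C\varepsilon\big)\bar D_n^2
$$

for a constant $C_3$, which we may enlarge. Put

$$
V_n=\mathcal L(x_n,\lambda_{n-1})+C_3|e_n'|^2+\tfrac\eta2D_n^2 .
$$

We have $\mathcal L(x_n,\lambda_{n-1})\ge-C\varepsilon-\frac12|\lambda_{n-1}|^2$. By (4.20) and (4.21), we can thus fix $C_3$ so that

$$
|e_n'|^2-C\varepsilon\le V_n\le C(|e_{n-1}'|^2+\varepsilon).
$$

For small $\varepsilon$, the bound for $e_{n-1}$ together with (4.3) and (4.19) gives

$$
V_n\le V_{n-1}-\tfrac\eta8\bar D_n^2-|e_{n-1}|^2 . \tag{4.22}
$$

(iv) *Conclusion.* By (i), $V_N\le C\varepsilon$. By induction, $|e_n'|^2\le V_N+C\varepsilon\le\delta_1^2$ for all $n\ge N$, if $\varepsilon$ is small. So (4.21) and (4.22) hold for all $n\ge N$. The multipliers are bounded, and $R_n^2=\bar D_n^2+|e_{n-1}|^2$ is summable. By (4.5), so is $\operatorname{res}_n^2$.

If $F$ is semialgebraic, we regard $V_n$ as a function of $w_n=(x_n,\lambda_{n-1},e_n',D_n)$. Since $|e_n|+|e_n'|\le CR_n$, Lemma 4.3 applies and gives convergence. □

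## 5 Application to the Obstacle Problem

We take $x=(y,v,\xi)$, $F=J$, $e=Ay-v-\xi-f$ and $g=(y,\xi)-\alpha$. With $\rho_1=\rho_2=\rho$, Version 1 of Algorithm A is the discrete Algorithm A1' of Ref.1, and it is A1 when $\bar k=1$. Version 2 is Algorithm A2'. The additional bound $|\xi|\le R$ of Ref.1 does not affect the iterates below if $R$ is large, because they stay in the compact set $K$.

**Theorem 5.1** *Let $A$ be positive definite and let $U_{ad}$ be a nonempty bounded polyhedron. The following holds for every $\alpha>0$ outside a finite set, and so for all small $\alpha>0$. For each starting point and each bound $\bar k$ on the number of sweeps there is $M$ such that, if $M/c\le\rho\le c/M$, then:*

*(i) The iterates $(y_n,v_n,\xi_n,q_n,r_n)$ of A2' converge to a solution of the optimality system (2.1)-(2.2) of $(\mathcal P_\alpha)$, whether or not the relaxed constraint is active there.*

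*(ii) The iterates of A1 and A1' are bounded, $r_n$ converges, and every cluster point satisfies (2.1) and is a fixed point of the iteration. If $z_d$ lies outside a finite union of affine hyperplanes, then $(y_n,v_n,\xi_n)$ converges.*

*In both cases $\sum\operatorname{res}_n^2<\infty$.*

Proof - We check the three hypotheses.

$(\mathcal H_1)$. The functions $F$ and $g$ are quadratic, $g$ is affine in each block, and the block matrices are $A,-I,-I$. On a sublevel set of $\Theta$, the quantities $v$, $e$ and $(y,\xi)$ are bounded. The identity

$$
(Ay,y)=(f+v+e,y)+(y,\xi)
$$

then bounds $y$, and hence $\xi=Ay-f-v-e$.

$(\mathcal H_2)$. The $y$ and $\xi$ components of the inclusion say that $w_y=A^Tp+t\xi$ and $w_\xi=ty-p$ are nonnegative, with $(w_y,y)=(w_\xi,\xi)=0$. Therefore

$$
(A^Tp,p)=(w_y-t\xi,\ ty-w_\xi)=-(w_y,w_\xi)-t^2(y,\xi)\le0 .
$$

This gives $p=0$ and $t\,(y,\xi)=0$. Then $0\le t\,g=-t\alpha$, so $t=0$.

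$(\mathcal H_3)$. For an index set $I$, let $\mathcal M_I$ be the affine space defined by $e(x)=0$ and $(a_l,x)=\bar a_l$, $l\in I$. If $(\mathcal H_3)$ fails at $\bar x$, then $\alpha$ is a critical value of $(y,\xi)$ restricted to $\mathcal M_{I(\bar x)}$. A quadratic function on an affine space has at most one critical value. So only finitely many $\alpha$ are excluded.

Theorem 4.1 now gives (i), the summability of the residuals, and boundedness and (2.1) in (ii). In Version 1 the sequence $r_n$ is nondecreasing, so it has a limit $r_\infty$. A solution of (2.1) is a fixed point because the block subproblems are strictly convex.

For the last assertion of (ii), note that $J$ is strongly convex on each nonempty $\mathcal M_I$, since $(y,v)$ determines $\xi$ there. The Hessian of $J+rg$ on $\mathcal M_I$ is therefore singular for only finitely many $r$, and these do not depend on $z_d$. For all other $r$ there is exactly one critical point on $\mathcal M_I$.

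For each singular pair $(I,r)$, choose a nonzero vector $(\hat y,\hat v,\hat\xi)$ in the kernel of this Hessian. The relations

$$
|\hat y|^2+\nu|\hat v|^2+2r(\hat y,\hat\xi)=0,\qquad A\hat y=\hat v+\hat\xi
$$

force $\hat y\ne0$. The derivative of $J+rg$ along this vector is constant on $\mathcal M_I$ and has the form $\text{const}-(z_d,\hat y)$. Unless $z_d$ lies on one hyperplane, there is then no critical point on $\mathcal M_I$.

Every cluster point $\bar x$ of $x_n$ is a critical point of $J+r_\infty g$ on $\mathcal M_{I(\bar x)}$. If $z_d$ avoids these hyperplanes, the cluster points are thus finite in number. Since $x_n$ is bounded and $|x_n-x_{n-1}|\to0$, the sequence converges. □

**Remark 5.1** The contraction argument proposed in Ref.1 could not have given this result. In the example of Remark 2.2 the fixed points of A1 form a continuum for every $c$, so the iteration map is not a contraction near them.

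## 6 Conclusions

Under $(\mathcal H_1)$-$(\mathcal H_3)$ and (4.1), Gauss-Seidel augmented Lagrangian methods drive the optimality residual of a nonconvex problem to zero with a fixed penalty, even though every block is constrained. For discrete obstacle problems with bounded polyhedral control sets, these hypotheses hold for all small relaxation parameters, and Algorithm A2' converges without modification.

The limits are stationary points and need not be minimizers. The constant $M$ comes from Hoffman's bound and from compactness, so it is not explicit and may deteriorate as the grid is refined. We have not proved convergence for the undiscretized problem.

## References

1. Bergounioux M., *Use of Augmented Lagrangian Methods for the Optimal Control of Obstacle Problems*, Journal of Optimization Theory and Applications, Vol.95, pp.101-126, 1997.
2. Fortin M. and Glowinski R., *Méthodes de Lagrangien Augmenté*, Dunod, Paris, 1982.
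3. Hong M., Luo Z.Q. and Razaviyayn M., *Convergence Analysis of Alternating Direction Method of Multipliers for a Family of Nonconvex Problems*, SIAM Journal on Optimization, Vol.26, pp.337-364, 2016.
4. Li G. and Pong T.K., *Global Convergence of Splitting Methods for Nonconvex Composite Optimization*, SIAM Journal on Optimization, Vol.25, pp.2434-2460, 2015.
5. Wang Y., Yin W. and Zeng J., *Global Convergence of ADMM in Nonconvex Nonsmooth Optimization*, Journal of Scientific Computing, Vol.78, pp.29-63, 2019.
6. Gao W., Goldfarb D. and Curtis F.E., *ADMM for Multiaffine Constrained Optimization*, Optimization Methods and Software, Vol.35, pp.257-303, 2020.
7. Zhang J. and Luo Z.Q., *A Proximal Alternating Direction Method of Multiplier for Linearly Constrained Nonconvex Minimization*, SIAM Journal on Optimization, Vol.30, pp.2272-2302, 2020.
8. Zhang J. and Luo Z.Q., *A Global Dual Error Bound and Its Application to the Analysis of Linearly Constrained Nonconvex Optimization*, SIAM Journal on Optimization, Vol.32, pp.2319-2346, 2022.
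9. Kong W. and Monteiro R.D.C., *Global Complexity Bound of a Proximal ADMM for Linearly Constrained Nonseparable Nonconvex Composite Programming*, SIAM Journal on Optimization, Vol.34, pp.201-224, 2024.
10. Jia X., Kanzow C., Mehlitz P. and Wachsmuth G., *An Augmented Lagrangian Method for Optimization Problems with Structured Geometric Constraints*, Mathematical Programming, Vol.199, pp.1365-1415, 2023.
11. Hong M. and Luo Z.Q., *On the Linear Convergence of the Alternating Direction Method of Multipliers*, Mathematical Programming, Vol.162, pp.165-199, 2017.
12. Hoffman A.J., *On Approximate Solutions of Systems of Linear Inequalities*, Journal of Research of the National Bureau of Standards, Vol.49, pp.263-265, 1952.
13. Bolte J., Sabach S. and Teboulle M., *Proximal Alternating Linearized Minimization for Nonconvex and Nonsmooth Problems*, Mathematical Programming, Vol.146, pp.459-494, 2014.
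14. Chen C., He B., Ye Y. and Yuan X., *The Direct Extension of ADMM for Multi-Block Convex Minimization Problems Is Not Necessarily Convergent*, Mathematical Programming, Vol.155, pp.57-79, 2016.
15. He B. and Yuan X., *On Non-Ergodic Convergence Rate of Douglas-Rachford Alternating Direction Method of Multipliers*, Numerische Mathematik, Vol.130, pp.567-577, 2015.
16. Hong M., Hajinezhad D. and Zhao M.M., *Prox-PDA: The Proximal Primal-Dual Algorithm for Fast Distributed Nonconvex Optimization and Learning over Networks*, Proceedings of the 34th International Conference on Machine Learning, 2017.
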